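# Exact Conditions for the Consistency of Histogram Regression on k-means Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many clusters are needed, and how many are allowed, when a bounded response is averaged within the cells of an empirically optimal $k_n$-means partition of $\mathbb R^d$. Nobel (1996) proved strong $L_2$-consistency when $E\|X\|^2<\infty$, $k_n\to\infty$ and $k_n^2\log n/n\to0$. We show that the moment condition cannot be dropped: no deterministic sequence $k_n\le n$ is consistent for all distributions. For $0<p<2$, such a sequence is consistent for all distributions with $E\|X\|^p<\infty$ if and only if
$$k_n/n\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\,k_n\,n^{-\frac{d(2-p)}{2(d+p)}}>0 .$$
For $p\ge2$ the second condition is replaced by $k_n\to\infty$.

When $X$ has a density, weak consistency for all bounded responses and all sequences with $k_n\to\infty$, $k_n/n\to0$ is equivalent to $t^2\,\mathbb P\{\|X\|>t\}\to0$. For radially non-increasing densities we also find the exact condition for strong consistency, which is different. If $X$ is Cauchy on the line and $k_n/n\to0$, the estimate converges to the regression function when $k_n/n^{1/4}\to\infty$, and to the constant $EY$ when $k_n/n^{1/4}\to0$.

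*AMS subject classifications:* Primary 62G08; Secondary 62H30.

*Key words and phrases.* Regression estimation, data-dependent partitions, k-means clustering, heavy tails, necessary and sufficient conditions.

## 1 Introduction

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a pair $(X,Y)\in\mathbb R^d\times[-K,K]$, where $d$ is fixed. Write $P$ for the distribution of $X$, $\hat P_n$ for the empirical distribution of $X_1,\dots,X_n$, and $Pf$ for $\int f\,dP$. The object of interest is the regression function $r(x)=E(Y\mid X=x)$.

A simple way to estimate $r$ is to cluster the measurement vectors and then average the responses within each cluster. The empirical risk of a finite set of centers $\mathcal C\subseteq\mathbb R^d$ is
$$R_n(\mathcal C)=\frac1n\sum_{i=1}^n\min_{c\in\mathcal C}\|X_i-c\|^2 .$$
Given integers $1\le k_n\le n$, let $\mathcal C_n$ minimize $R_n$ among all sets of at most $k_n$ centers. Let $C_n(x)$ be the center nearest to $x$, with ties resolved by an ordering of $\mathcal C_n$. The cell of a center $c$ is $A_c=\{x:C_n(x)=c\}$, and the histogram estimate is
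$$\hat r_n(x)=\frac{\sum_{i=1}^nY_i\,I\{C_n(X_i)=C_n(x)\}}{\sum_{i=1}^nI\{C_n(X_i)=C_n(x)\}},\tag{1}$$
with $0/0=0$. The minimizer and its ordering may be any measurable functions of $X_1,\dots,X_n$. Our results, positive and negative, hold for every such choice. The sequence $k_n$ is deterministic unless we say otherwise.

We call the estimates *strongly consistent for $P$* if $P|\hat r_n-r|^2\to0$ with probability one whenever $X$ has distribution $P$ and $Y$ is bounded. They are *weakly consistent for $P$* if the convergence holds in probability or, equivalently, in mean.

### 1.1 Discussion of Related Work

Nobel (1996) gave general sufficient conditions for the consistency of histogram regression on data-dependent partitions. His Theorem 6 applies them to (1).

**Theorem A (Nobel)** *If $E\|X\|^2<\infty$, $k_n\to\infty$ and $k_n^2\log n/n\to0$, then the estimates (1) are strongly consistent for $P$.*

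The corresponding classification rule is treated by Lugosi and Nobel (1996), and in Chapter 21 of Devroye, Györfi and Lugosi (1996). The upper restriction on $k_n$ comes from counting all the nearest-neighbor partitions of $n$ points. Inaba, Katoh and Imai (1994) showed that there are $n^{O(dk)}$ of these, and with their bound Nobel's argument needs only $k_n\log n/n\to0$. We know of no better published condition that covers every distribution with a finite second moment.

The moment condition enters because the proof of Theorem A shows that the empirical risk tends to zero. That is more than regression requires, as the responses are bounded and a set of small probability may be ignored. One might therefore expect the condition to be removable. Indeed, if the centers are drawn at random from $P$ rather than optimized, then $k_n\to\infty$ and $k_n/n\to0$ suffice for every $P$ (Györfi and Weiss (2021)).

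For fixed $k$, Pollard (1981) proved consistency of the optimal centers under a second moment condition. Blanchard, Jaffe and Zhivotovskiy (2025) showed that it can fail when the variance is infinite, because outlying observations acquire clusters of their own. Theirs is the closest earlier work on the negative side, and the same mechanism drives our examples. They consider a fixed number of centers. Here that number grows, and the question is how quickly it must grow for the cells to shrink.

Several of our tools have precedents. Exchanging one center for another is the basic step in the analysis of local search (Kanungo *et al.* (2004)). Inequalities between local cell geometry and the value of one more center appear in Graf, Luschgy and Pagès (2012). Lemma 1(c) below is a quantitative form of the fact that optimal cells have boundaries of measure zero (Graf and Luschgy (2000), Theorem 4.2). The exponent $d/(d+2)$ in Lemma 5 is familiar from Zador (1982).

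### 1.2 Statement of Main Result

**Definition:** A *moment function* is a non-decreasing function $\phi:[0,\infty)\to[1,\infty)$ such that, for some $q<2$, $\phi(ut)\le u^q\phi(t)$ for all $u\ge1$ and $t\ge0$.

**Theorem 1** *Let $\phi$ be a moment function. The estimates (1) are strongly consistent for every $P$ with $E\phi(\|X\|)<\infty$ if and only if*

*(a) $k_n/n\to0$, and*

*(b) $\displaystyle\liminf_{n\to\infty}\ \frac{k_n}{n}\,\phi\big(n^{1/2}k_n^{1/d}\big)>0$.*

*The same conditions are necessary and sufficient for weak consistency. If (a) holds and (b) fails, there are a distribution $P$, having a density and satisfying $E\phi(\|X\|)<\infty$, and integers $n_1<n_2<\cdots$ such that for every bounded response*
$$P|\hat r_{n_i}-EY|^2\to0\quad\text{with probability one.}\tag{2}$$

**Example 1:** Let $\phi\equiv1$. Then (a) and (b) are incompatible, so no sequence $k_n$ is consistent for all distributions, even on the line.

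**Example 2:** Let $\phi(t)=1+t^p$ with $0<p<2$. Then (b) says that $k_n$ is at least a constant multiple of $n^{d(2-p)/(2(d+p))}$. When $p\le d/(d+1)$, this excludes every sequence permitted by Theorem A.

**Example 3:** Let $\phi(t)=\log(e+t)$. The consistent sequences are those with $k_n/n\to0$ and $\liminf k_n\log n/n>0$. All of them lie beyond the range $k_n\log n/n\to0$ reached by the counting argument above.

To cover the whole range $k_n=o(n)$ we make use of the optimality of the centers. Whatever the data, each optimal cell contains a bounded number of dyadic cubes that hold most of its sample points. This controls the estimation error without any assumption on $P$. The approximation error is then governed by a single statistic, the largest reduction in empirical risk that one additional center can produce.

### 1.3 Outline

Section 2 develops the geometry of optimal partitions and derives a criterion for consistency. Theorem 1 is proved in Section 3. Section 4 determines how far the second moment condition can be weakened when $k_n$ may grow arbitrarily slowly. Section 5 locates the threshold for densities with polynomial tails, including the Cauchy density. Section 6 shows that the obstruction of Example 1 disappears when the number of centers is chosen from the data.

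## 2 Preliminary Results

Throughout, $B(z,t)$ is the open ball with center $z$ and radius $t$, and its *triple* is $B(z,3t)$. A dyadic cube is a set $2^j(v+[0,1)^d)$ with $j\in\mathbb Z$ and $v\in\mathbb Z^d$. For a binomial variable $N$ with mean $\mu$ we use the Chernoff bounds
$$\mathbb P\{N\ge x\}\le(e\mu/x)^x\quad(x>0),\qquad\mathbb P\{N\le\mu/2\}\le e^{-\mu/8}.\tag{3}$$

**Definition:** Let $\rho(x)=\|x-C_n(x)\|$. The *gain* of $\mathcal C_n$ is
$$\Gamma_n=\sup_{z\in\mathbb R^d}\big[R_n(\mathcal C_n)-R_n(\mathcal C_n\cup\{z\})\big]=\sup_{z\in\mathbb R^d}\int\big(\rho(x)^2-\|x-z\|^2\big)_+\,d\hat P_n(x).\tag{4}$$

We omit the subscript $n$ from $\mathcal C_n$, $k_n$ and $\Gamma_n$ when the sample size is fixed. Note that $\Gamma=0$ if and only if every $X_i$ is a center.

Let $p_c=\hat P_n(A_c)$. For $x\in A_c$ let $\rho_2(x)$ be the distance from $x$ to $\mathcal C\setminus\{c\}$, taken to be infinite if this set is empty, and let $g(x)=\rho_2(x)-\rho(x)$. By the triangle inequality,
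$$x\in A_c\ \text{ and }\ \|y-x\|<g(x)/2\quad\Longrightarrow\quad y\in A_c.\tag{5}$$

**Lemma 1** *Suppose that $\Gamma>0$. Then $|\mathcal C|=k$, each $p_c$ is positive, and each center is the average of the sample points in its cell. Moreover, with $s_c=(\Gamma/p_c)^{1/2}\ge\Gamma^{1/2}$,*

*(a) $\|c-c'\|\ge s_c$ for every center $c'\ne c$;*

*(b) $\hat P_n\{x\in A_c:\rho(x)\ge t\}\le2d^2(s_c/t)^2\,p_c$ for every $t>0$;*

*(c) $\hat P_n\{x\in A_c:g(x)\le\gamma s_c\}\le18d^2\gamma\,p_c$ for every $\gamma>0$.*

**Proof:** If one of the first three assertions failed, the risk could be lowered by adding a center, relocating an unused center, or moving a center to the average of its cell.

(a) Let $\mathcal C'=\mathcal C\setminus\{c\}$. Assigning the points of $A_c$ to $c'$, and recalling that $c$ is their average, we find that
$$R_n(\mathcal C')\le R_n(\mathcal C)+p_c\|c-c'\|^2.$$
Distances to $\mathcal C'$ are no smaller than distances to $\mathcal C$, so adding a point $z$ to $\mathcal C'$ lowers the risk by at least as much as adding it to $\mathcal C$. Optimality gives $R_n(\mathcal C'\cup\{z\})\ge R_n(\mathcal C)$ for every $z$. Hence $\Gamma\le p_c\|c-c'\|^2$.

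(b) Let $V$ consist of the $2d$ signed coordinate vectors. If $x\in A_c$ and $\rho(x)\ge t$, then $\langle x-c,v\rangle\ge t/\sqrt d$ for some $v\in V$. For $z=c+tv/\sqrt d$, the integrand in (4) is then at least $t^2/d$. Summing over $V$ bounds the measure in question by $2d^2\Gamma/t^2$.

(c) We may assume that $k\ge2$ and $\gamma\le1/3$. Move $c$ to $c+u$, and assign each point of $A_c$ to the nearest of the resulting centers. The risk cannot decrease, and therefore
$$\int_{A_c}\big(\|x-c-u\|^2-\rho_2(x)^2\big)_+\,d\hat P_n(x)\le p_c\|u\|^2.\tag{6}$$
Set $\eta=\gamma s_c$, and let $x\in A_c$ satisfy $g(x)\le\eta$. By (a), $s_c\le\rho(x)+\rho_2(x)\le2\rho(x)+\eta$. Thus $\rho(x)\ge s_c/3\ge\eta$, and so $\rho_2(x)^2-\rho(x)^2\le3\eta\rho(x)$.

Choose $v\in V$ with $\langle x-c,v\rangle\le-\rho(x)/\sqrt d$, and let $u=3\sqrt d\,\eta v$. Then $\|x-c-u\|^2-\rho(x)^2\ge6\eta\rho(x)$, so the integrand in (6) is at least $3\eta\rho(x)\ge\eta s_c$. Summing (6) over the $2d$ choices of $u$ bounds the measure in question by
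$$\frac{2d\cdot9d\,\eta^2p_c}{\eta s_c}=18d^2\gamma\,p_c.\qquad\square$$

**Lemma 2** *For every $\epsilon\in(0,1)$ there are positive constants $D$ and $\theta$, depending only on $d$ and $\epsilon$, with the following property. For every sample there are at most $Dk$ disjoint dyadic cubes, each lying in a single cell and having side at least $\theta\,\Gamma^{1/2}$, whose union $U$ satisfies $\hat P_n(U)\ge1-\epsilon$.*

**Proof:** If $\Gamma=0$, take a sufficiently small dyadic cube containing each center. Otherwise let $\gamma=\epsilon/(36d^2)$ and $T=2d/\sqrt\epsilon$. By Lemma 1, the set
$$A_c'=\{x\in A_c:\rho(x)<Ts_c,\ g(x)>\gamma s_c\}$$
has empirical measure at least $(1-\epsilon)p_c$. From the dyadic grid whose cubes have diameter in $(\gamma s_c/4,\gamma s_c/2]$, select the cubes that meet $A_c'$. They lie in $A_c$ by (5). They all meet $B(c,Ts_c)$, so their number is bounded in terms of $d$ and $T/\gamma$. Their sides exceed $\gamma\,\Gamma^{1/2}/(4\sqrt d)$. Collect these cubes over all $c$. $\square$

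For a bounded measurable function $h(x,y)$ define the signed measure
$$\xi_n^h(A)=\frac1n\sum_{i=1}^nh(X_i,Y_i)I\{X_i\in A\}-E\big[h(X,Y)I\{X\in A\}\big].$$
In the next two propositions $k_n$ is allowed to depend on $X_1,\dots,X_n$.

**Proposition 1** *Let $P$ be arbitrary, and suppose that $k_n/n\to0$ with probability one. For each bounded $h$ and each $\epsilon\in(0,1)$, with probability one,*
$$\sum_{c\in\mathcal C_n}|\xi_n^h(A_c)|\to0\qquad\text{and}\qquad\liminf_{n\to\infty}P(U_n)\ge1-\epsilon,$$
*where $U_n$ is the set provided by Lemma 2.*

**Proof:** Assume that $|h|\le1$. Let $Z_n(m)$ be the supremum of $|\xi_n^h(U)|$ over all unions $U$ of at most $m$ dyadic cubes. Any two dyadic cubes are nested or disjoint, so these cubes pick out fewer than $2n$ non-empty subsets of $n$ given points. For $1\le m\le n$, their $m$-fold unions therefore pick out at most $(2en/m)^m$ subsets. Symmetrization and the maximal inequality for finitely many sub-Gaussian variables give
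$$EZ_n(m)\le2\sqrt{\frac{2\log2+2m\log(2en/m)}{n}} .$$
The bounded differences inequality gives $\mathbb P\{Z_n(m)>EZ_n(m)+t\}\le e^{-nt^2/2}$. (See Boucheron, Lugosi and Massart (2013) for these inequalities.) Hence, with probability one,
$$\limsup_{n\to\infty}Z_n(\lceil\delta n\rceil)\le2\sqrt{2\delta\log(2e/\delta)}\quad\text{for every rational }\delta\in(0,1),$$
and consequently $Z_n(Dk_n)\to0$.

Now sum over the cubes $Q$ of Lemma 2, separating them according to the sign of $\xi_n^h(Q)$. We find that $\sum_Q|\xi_n^h(Q)|\le2Z_n(Dk_n)\to0$. The case $h\equiv1$ gives the second assertion. As each cube lies in one cell,
$$\sum_c|\xi_n^h(A_c)|\le\sum_Q|\xi_n^h(Q)|+\hat P_n(\mathbb R^d\setminus U_n)+P(\mathbb R^d\setminus U_n)\le2\epsilon+o(1).$$
Letting $\epsilon$ decrease to zero gives the first assertion. $\square$

**Lemma 3** *If the triple of $B(z,t)$ contains no center, then $\Gamma\ge t^2\hat P_n(B(z,t))$. In particular, if more than $k$ balls $B(z_i,t_i)$ have disjoint triples, then $\Gamma\ge\min_it_i^2\hat P_n(B(z_i,t_i))$.*

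**Proof:** On $B(z,t)$ we have $\rho\ge2t$, so the integrand in (4) is at least $3t^2$. $\square$

**Proposition 2** *Suppose that $k_n/n\to0$ with probability one. There is an event of probability one on which the following statements hold along every subsequence.*

*(a) If $\Gamma_n\to0$, then $P|\hat r_n-r|^2\to0$.*

*(b) If $\Gamma_n\to\infty$, then $P|\hat r_n-EY|^2\to0$.*

*(c) Suppose that $P$ has a density and $Y=\tanh X^{(1)}$, where $X^{(1)}$ is the first coordinate of $X$. If $\liminf\Gamma_n>0$, then $\liminf P|\hat r_n-r|^2>0$.*

**Proof:** Let $\bar r_n$ be the $L_2(P)$-projection of $r$ onto the functions that are constant on each cell. Then
$$P|\hat r_n-\bar r_n|\le K\sum_c|\xi_n^1(A_c)|+\sum_c|\xi_n^y(A_c)|,$$
where the superscripts refer to $h\equiv1$ and $h(x,y)=y$. By Proposition 1 and the strong law, the following hold with probability one:

- $P|\hat r_n-\bar r_n|^2\to0$;
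- $\liminf P(U_n)\ge3/4$, where $U_n$ corresponds to $\epsilon=1/4$;
- $\hat P_n(B)\to P(B)$ for every ball $B$ with rational center and radius.

We work on this event.

(a) By Lemma 3, the triple of each rational ball of positive probability eventually contains a center. Thus $C_n(x)\to x$ for every $x$ in the support of $P$. If $f$ is bounded and continuous, then $f\circ C_n$ is constant on cells, and dominated convergence gives
$$P|\bar r_n-r|^2\le P|f\circ C_n-r|^2\to P|f-r|^2 .$$
The limit can be made arbitrarily small by the choice of $f$.

(b) Fix a rational $t$ with $P(B(0,t))>0$. Lemma 1(c) shows that
$$\hat P_n\{g\le4t\}\le72d^2t\,\Gamma_n^{-1/2}\to0.$$
Eventually, then, some sample point $x\in B(0,t)$ has $g(x)>4t$, and by (5) all of $B(0,t)$ lies in one cell. As $t$ may be arbitrarily large, the probability of the largest cell tends to one. Therefore $P|\bar r_n-EY|^2\to0$.

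(c) Suppose that $\Gamma_n\ge\eta>0$ eventually. Fix a dyadic grid of side at most $\theta\eta^{1/2}$. Choose finitely many of its cubes $Q_1,\dots,Q_m$, each of positive probability, whose union has probability greater than $1/2$. For large $n$, the set $U_n$ has probability greater than $1/2$ and is a union of grid cubes, on each of which $\hat r_n$ is constant. It must contain some $Q_i$, and therefore
$$P|\hat r_n-r|^2\ge\min_{i\le m}\ \inf_{a\in\mathbb R}\int_{Q_i}(r-a)^2\,dP .$$
The right side is positive because the level sets of $r$ have probability zero. $\square$

A sequence converges in probability if and only if each subsequence has a further subsequence converging almost surely to the same limit. Proposition 2 therefore has the following consequence.

**Corollary 1** *Let $k_n/n\to0$. If $\Gamma_n\to0$ with probability one (in probability), the estimates are strongly (weakly) consistent for $P$. If $P$ has a density, both converses hold.*

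It remains to relate the gain to the tails of $P$. For lower bounds we use a simple packing. Let $b=1/(48\sqrt d)$. For $\tau>0$, the shell $\{\tau/2\le\|x\|<\tau\}$ contains an open cube of side $\tau/(2\sqrt d)$. Given an integer $m\ge1$, divide this cube into $\lceil(3m)^{1/d}\rceil^d$ equal cubes. We obtain $3m$ balls of radius $b\tau m^{-1/d}$ whose triples are disjoint and lie in the shell. Call them the *$(\tau,m)$-balls*. Let $\mu_\tau$ be the uniform distribution on $B(0,\tau)$.

**Lemma 4** *Let $m\ge k_n$ be an integer, and suppose that $P\ge w\mu_\tau$, where $w=2b^{-d}m/n$. Then*
$$\mathbb P\big\{\Gamma_n\ge b^2\tau^2m^{-2/d}n^{-1}\big\}\ge1-e^{-m}.$$

**Proof:** Each $(\tau,m)$-ball has probability at least $wb^d/m=2/n$. The chance that some $2m$ of them contain no sample point is at most $2^{3m}e^{-4m}\le e^{-m}$. Otherwise more than $m$ of the balls are occupied, and Lemma 3 applies. $\square$

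The upper bound shows that a large gain limits the number of centers in each dyadic shell. Define
$$\alpha=\frac d{d+2},\qquad\hat a_j=4^j\,\hat P_n\{x:\|x\|\ge2^j\}\quad(j\ge0).$$

**Lemma 5** *There is a constant $L$, depending only on $d$, such that if $\Gamma\ge\eta>0$, then for every integer $J\ge0$,*
$$k\le1+\big(1+4\eta^{-1/2}\big)^d+\sum_{j=0}^{J-1}\big\lfloor L(\hat a_j/\eta)^\alpha\big\rfloor+n4^{-J}\hat a_J .\tag{7}$$

**Proof:** Set aside a center $c_0$ of least norm. The centers are $\eta^{1/2}$-separated by Lemma 1(a), so at most $(1+4\eta^{-1/2})^d$ of them have norm less than $2$. Each cell contains a sample point whose norm is at least that of its center. Hence at most $n4^{-J}\hat a_J$ centers have norm $2^{J+1}$ or more.

For $0\le j<J$, let $\mathcal S_j$ contain the centers $c\ne c_0$ with $2^{j+1}\le\|c\|<2^{j+2}$. Fix $c\in\mathcal S_j$ and put $t=\|c\|$. Then $s_c\le\|c-c_0\|\le2t$. Let $\mu$ be $\hat P_n$ conditioned on $A_c$, and let $u=32d^2t$. By Lemma 1(b),
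$$\int(\rho-u)_+\,d\mu\le\int_u^\infty\frac{8d^2t^2}{v^2}\,dv=\frac t4 .$$
Every $x\in A_c$ satisfies
$$\|x\|\le t/2+(t+u)\,I\{\|x\|\ge t/2\}+(\rho(x)-u)_+ .$$
Since $c$ is the mean of $\mu$, we also have $t\le\int\|x\|\,d\mu$. It follows that
$$\mu\{\|x\|\ge t/2\}\ge\frac{t}{4(t+u)}\ge\frac1{132d^2}.$$
As $t/2\ge2^j$ and the cells are disjoint,
$$\sum_{c\in\mathcal S_j}s_c^{-2}=\frac1\Gamma\sum_{c\in\mathcal S_j}p_c\le132d^2\,4^{-j}\hat a_j/\eta .$$

On the other hand, the balls $B(c,s_c/2)$ with $c\in\mathcal S_j$ are disjoint and lie in $B(0,2^{j+3})$, so that $\sum_{c\in\mathcal S_j}s_c^d\le2^{(j+4)d}$. Since $d(1-\alpha)=2\alpha$, Hölder's inequality gives
$$|\mathcal S_j|\le\Big(\sum_{c\in\mathcal S_j}s_c^{-2}\Big)^\alpha\Big(\sum_{c\in\mathcal S_j}s_c^d\Big)^{1-\alpha}\le\big(132\cdot256\,d^2\,\hat a_j/\eta\big)^\alpha .$$
The left side is an integer, and (7) follows. $\square$

## 3 Proof of Theorem 1

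**Sufficiency of (a) and (b).** By Corollary 1 it is enough to show that $\Gamma_n\to0$ with probability one. Let $\tau_n=n^{1/2}k_n^{1/d}$, and define $J=J_n$ by $2^{J-1}<\tau_n\le2^J$. The numbers $v_j=4^j/\phi(2^j)$ satisfy $v_{j+1}\ge2^{2-q}v_j$, so they grow at least geometrically. Condition (b) gives
$$\frac n{\phi(2^J)}=O(k_n)\qquad\text{and}\qquad v_J\le\frac{4nk_n^{2/d}}{\phi(\tau_n)}=O\big(k_n^{1/\alpha}\big).\tag{8}$$
In particular $k_n\to\infty$. Define
$$\delta_j=\sup_{n\ge1}\frac1n\sum_{i=1}^n\phi(\|X_i\|)\,I\{\|X_i\|\ge2^j\},$$
so that $\hat a_j\le\delta_jv_j$ for all $j$ and $n$.

With probability one the $\delta_j$ are finite and decrease to zero. Indeed, given $\epsilon>0$, the strong law provides $j_1$ and $n_1$ such that the averages are less than $\epsilon$ for $j\ge j_1$ and $n\ge n_1$. The averages with $n<n_1$ vanish when $j$ is large.

Suppose that, on this event, $\Gamma_n\ge\eta>0$ for infinitely many $n$. For those $n$, Lemma 5 yields
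$$k_n\le O(1)+L\eta^{-\alpha}\sum_{j<J}(\delta_jv_j)^\alpha+\frac{\delta_J\,n}{\phi(2^J)} .$$
The sum is $o(v_J^\alpha)$, because $\delta_j\to0$ and $v_j$ grows geometrically. By (8) the right side is $o(k_n)$, a contradiction.

**Necessity of (a).** Let $X$ be uniform on a unit segment, which we identify with $[0,1]$. Let $Y$ be an independent symmetric sign, so that $r\equiv0$. The sample points are distinct with probability one. There are then exactly $k=k_n$ cells, each contains a sample point, and each center is the average of the sample points in its cell. (This is Lemma 1 if $k<n$, and is clear if $k=n$.) Let $N_c=np_c$. Conditioning on $X_1,\dots,X_n$ gives
$$E\,P|\hat r_n-r|^2=E\sum_c\frac{P(A_c)}{N_c}.$$

Let $X_{(1)}<\dots<X_{(n)}$ be the ordered sample, put $X_{(n+1)}=1$, and let $S_i=X_{(i+1)}-X_{(i)}$. If $X_{(i)}$ is the leftmost sample point of $A_c$, then $P(A_c)\ge S_i/2$. When $N_c\ge2$ this follows from the convexity of $A_c$. When $N_c=1$ it holds because $c=X_{(i)}$ and no center lies in $(X_{(i)},X_{(i+1)})$.

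At least $k/2$ cells have $N_c\le2n/k$. Let $s=k/(4n^2)$. As $\mathbb P\{S_i\le s\}\le ns$, the expected number of indices with $S_i\le s$ is at most $k/4$. Consequently
$$E\,P|\hat r_n-r|^2\ge\frac k4\cdot\frac s2\cdot\frac k{2n}=\frac1{64}\Big(\frac{k_n}n\Big)^3.\tag{9}$$
Thus weak consistency requires (a), even for bounded $X$.

**Necessity of (b).** Suppose that (a) holds and (b) fails. Select $n_1<n_2<\cdots$ such that
$$\frac{k_{n_i}}{n_i}\,\phi(\tau_{n_i})\le b^d\,2^{-i-1}\,i^{-5},$$
and set
$$m_i=ik_{n_i},\qquad t_i=i^2\tau_{n_i},\qquad w_i=2b^{-d}m_i/n_i .$$
Since $\phi(t_i)\le i^4\phi(\tau_{n_i})$, we have $w_i\le w_i\phi(t_i)\le2^{-i}$. Hence
$$P=\sum_{i\ge1}w_i\,\mu_{t_i}+\Big(1-\sum_{i\ge1}w_i\Big)\mu_1$$
is a probability distribution with a density, and $E\phi(\|X\|)\le1+\phi(1)$.

By Lemma 4, with probability at least $1-e^{-i}$,
$$\Gamma_{n_i}\ge b^2t_i^2m_i^{-2/d}n_i^{-1}=b^2\,i^{4-2/d}\ge b^2i^2 .$$
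The Borel-Cantelli lemma shows that $\Gamma_{n_i}\to\infty$ with probability one, and (2) follows from Proposition 2(b). The error $P|\hat r_{n_i}-r|^2$ then tends to the variance of $r(X)$, so weak consistency fails whenever $r(X)$ is non-degenerate. $\square$

## 4 Weakening the Second Moment Condition

Call a sequence $k_n$ *admissible* if $k_n\to\infty$ and $k_n/n\to0$. Theorem A places no lower bound on the rate at which $k_n$ grows. Here we ask for which distributions every admissible sequence is consistent. Let
$$a_j=4^j\,\mathbb P\{\|X\|\ge2^j\},\qquad j\ge0 .$$
Then $E\|X\|^2<\infty$ if and only if $\sum_ja_j<\infty$, while $t^2\,\mathbb P\{\|X\|>t\}\to0$ if and only if $a_j\to0$.

**Theorem 2** *(a) If $a_j\to0$, the estimates are weakly consistent for $P$ for every admissible sequence. When $P$ has a density, this condition is also necessary.*

*(b) If $\sum_ja_j^m<\infty$ for some integer $m\ge1$, the estimates are strongly consistent for $P$ for every admissible sequence. When $P$ has a density that is a non-increasing function of $\|x\|$, this condition is also necessary.*

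*In both parts, necessity holds even if one considers only admissible sequences with $k_n=O(\log n)$.*

**Proof:** We prove the two sufficiency statements together, taking $m=1$ in case (a). Fix $\eta>0$. Choose $\delta>0$ with $L(\delta/\eta)^\alpha<1$, and an integer $i_0\ge0$ with $\delta4^{i_0}\ge m$. Let $\beta_j=4ea_j/\delta$, and choose $j_0$ so that $\beta_j\le1/2$ for $j\ge j_0$.

For $l\ge i_0+j_0$, let $E_l$ be the event that, for some $j$ with $j_0\le j\le l-i_0$, at least $\delta4^{l-j}$ of the first $4^{l+1}$ sample points have norm $2^j$ or more. By (3) and the inequality $m4^i\ge m+i$,
$$\mathbb P(E_l)\le\sum_{j=j_0}^{l-i_0}\beta_j^{\,\delta4^{l-j}}\le\sum_{j=j_0}^{l-i_0}\beta_j^m\,2^{-(l-i_0-j)} .$$
Thus $\mathbb P(E_l)\to0$ in case (a), and $\sum_l\mathbb P(E_l)<\infty$ in case (b).

Suppose that $4^l\le n<4^{l+1}$ and that $E_l$ does not occur. Put $J=l-i_0$. Then $\hat a_j<\delta$ for $j_0\le j\le J$. In (7), the summands with $j\ge j_0$ vanish, the remaining summands are bounded because $\hat a_j\le4^j$, and the last term is at most $4^{i_0+1}\delta$. The right side of (7) is therefore bounded by a constant independent of $n$, and $\Gamma_n<\eta$ as soon as $k_n$ exceeds that constant. Sufficiency now follows from Corollary 1.

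For necessity, let $\sigma_j=4^j\,\mathbb P\{2^j\le\|X\|<2^{j+1}\}$, and note that
$$a_j=\sum_{i\ge0}4^{-i}\sigma_{j+i}.\tag{10}$$
In each case we choose integers $n_1<n_2<\cdots$ with $n_k\ge e^k$. We then set $k_n=k$ for $n_k\le n<n_{k+1}$, and $k_n=1$ for $n<n_1$. Such a sequence is admissible and is $O(\log n)$.

*Necessity in (a).* If $a_j\not\to0$, then $\sigma_j\not\to0$ by (10). The shell $\{2^j\le\|x\|<2^{j+1}\}$ can be covered by a bounded number of balls of radius $t_j=2^{j-3}$ centered in it. Hence there is an $\eta>0$ such that, for infinitely many $j$, one of these balls $B_j$ satisfies $t_j^2P(B_j)>\eta$. The triples of $B_j$ and $B_{j'}$ are disjoint when $|j-j'|\ge2$.

For each $k$, fix $k+1$ such balls with disjoint triples. Take $n_k$ so large that, with probability at least $1/2$, all of them satisfy $t_j^2\hat P_{n_k}(B_j)\ge\eta$. Lemma 3 gives $\mathbb P\{\Gamma_{n_k}\ge\eta\}\ge1/2$ for every $k$, and weak consistency fails by Corollary 1.

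*Necessity in (b).* Suppose that $\sum_ja_j^m=\infty$ for every $m$. By (10) and Minkowski's inequality, $\sum_j\sigma_j^m=\infty$ for every $m$.

Fix $k$. For each $j$ select $k+1$ of the $(2^j,k)$-balls, and let $t_j=b2^jk^{-1/d}$ be their radius. The density on $B(0,2^j)$ is at least its average over $\{2^j\le\|x\|<2^{j+1}\}$. Each selected ball therefore has probability at least $(b/2)^dk^{-1}4^{-j}\sigma_j$.

Let $N_j=\lfloor t_j^2\rfloor$. For large $j$, divide the indices in $(N_{j-1},N_j]$ into $k+1$ groups of nearly equal size. Let $F_j$ be the event that, for each $i\le k+1$, some sample point of the $i$'th group falls in the $i$'th ball. These events are independent, and
$$\mathbb P(F_j)\ge\big(1-e^{-c\sigma_j}\big)^{k+1}$$
for a constant $c=c(d,k)>0$. The probabilities are not summable, so infinitely many $F_j$ occur with probability one. On $F_j$, Lemma 3 shows that an optimal set of $k$ centers for the first $N_j$ observations has gain at least $t_j^2/N_j\ge1$.

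Given $n_k$, we may therefore choose $n_{k+1}$ so large that, with probability at least $1-2^{-k}$, we have $\Gamma_n\ge1$ for some $n\in[n_k,n_{k+1})$. Then $\limsup\Gamma_n\ge1$ with probability one, and strong consistency fails by Corollary 1. $\square$

**Corollary 2** *Let $p\ge2$. The estimates are strongly (or weakly) consistent for every $P$ with $E\|X\|^p<\infty$ if and only if $k_n\to\infty$ and $k_n/n\to0$.*

**Proof:** Sufficiency is Theorem 2(b) with $m=1$. The bound (9) shows that $k_n/n\to0$ is necessary. Finally, $\hat r_n$ takes at most $k_n$ values, so $k_n\to\infty$ is necessary whenever $r(X)$ has a continuous distribution. $\square$

**Remark:** Let $P$ have a radially non-increasing density. If $\mathbb P\{\|X\|>t\}$ is of exact order $1/(t^2\log t)$, then the variance is infinite, yet every admissible sequence is strongly consistent. If the order is $1/(t^2\log\log t)$, then every admissible sequence is weakly consistent, but some sequence obeying the growth conditions of Theorem A is not strongly consistent.

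## 5 Densities with Polynomial Tails

The distribution constructed in Section 3 depends on the sequence $k_n$, and the estimate is shown to fail along a subsequence. In this section we show that familiar distributions produce the same failure along the full sequence.

Assume that $P$ has a density $f$ such that
$$c_1(1+\|x\|)^{-d-\nu}\le f(x)\le c_2(1+\|x\|)^{-d-\nu}\tag{11}$$
for constants $c_1,c_2>0$ and $0<\nu\le2$. The multivariate $t$ density with $\nu$ degrees of freedom is an example. Define
$$\kappa_n=n^{\frac{d(2-\nu)}{2(d+\nu)}}\quad\text{if }\nu<2,\qquad\qquad\kappa_n=\log n\quad\text{if }\nu=2 .$$
For the Cauchy density on the line, $\kappa_n=n^{1/4}$.

**Theorem 3** *Assume (11), and let $k_n/n\to0$. The estimates are strongly (or weakly) consistent for $P$ if and only if $k_n/\kappa_n\to\infty$. If $\nu<2$ and $k_n/\kappa_n\to0$, then for every bounded response $P|\hat r_n-EY|^2\to0$ with probability one.*

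**Proof:** Suppose first that $k_n/\kappa_n\to\infty$. Let $J$ be the largest integer with $n2^{-J\nu}\ge\kappa_n$, so that $J=O(\log n)$. By (11), $\mathbb P\{\|X\|\ge2^j\}\le c_32^{-j\nu}$ for a constant $c_3$. Let $M=\max(e^2c_3,3)$. For large $n$ and $0\le j\le J$, the bound (3) gives
$$\mathbb P\big\{\hat a_j\ge M2^{j(2-\nu)}\big\}\le\exp(-Mn2^{-j\nu})\le n^{-3}.$$
With probability one, none of these events occurs when $n$ is large.

For such $n$, the inequality $\Gamma_n\ge\eta$ implies by Lemma 5 that
$$k_n=O\Big(\kappa_n+\sum_{j<J}2^{j(2-\nu)\alpha}\Big).$$
If $\nu=2$ the sum is $J=O(\kappa_n)$. If $\nu<2$ it is of order $(n/\kappa_n)^{(2-\nu)\alpha/\nu}=\kappa_n$. Hence for each $\eta>0$ we have $\Gamma_n<\eta$ eventually, and Corollary 1 gives strong consistency.

For the remaining assertions, consider first $\nu<2$. By (11), there is a constant $c_4>0$ such that $P\ge c_4\tau^{-\nu}\mu_\tau$ for all $\tau\ge1$. Let $m_n=\max(k_n,\lceil\kappa_n^{1/2}\rceil)$, and define $\tau$ by $c_4\tau^{-\nu}=2b^{-d}m_n/n$. As $m_n=o(n)$, we have $\tau\ge1$ for large $n$. Since $\sum_ne^{-m_n}<\infty$, Lemma 4 shows that with probability one, for all large $n$,
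$$\Gamma_n\ge c_5\,(n/m_n)^{2/\nu}\,m_n^{-2/d}\,n^{-1}=c_5\,(\kappa_n/m_n)^{2/\nu+2/d},$$
where $c_5>0$ is a constant. If $k_n/\kappa_n$ is bounded along a subsequence, then $\Gamma_n$ stays away from zero along it, and weak consistency fails by Corollary 1. If $k_n/\kappa_n\to0$, then $\Gamma_n\to\infty$ and Proposition 2(b) applies.

Finally let $\nu=2$, and suppose that $k_n\le M'\log n$ along a subsequence. Put $m=\lceil2M'\rceil$ and $J=\lfloor\frac14\log n\rfloor$, and consider all the $(2^j,m)$-balls with $1\le j\le J$. Their triples are disjoint, and their number $3mJ$ exceeds $k_n$ for large $n$ in the subsequence.

By (11), each $(2^j,m)$-ball $B$ satisfies $P(B)\ge c_64^{-j}\ge c_6n^{-1/2}$, where $c_6>0$ does not depend on $j$ or $n$. By (3), with probability tending to one, all of these balls satisfy $\hat P_n(B)\ge P(B)/2$. Lemma 3 then gives $\Gamma_n\ge c_6b^2m^{-2/d}/2$, and weak consistency again fails. $\square$

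**Remark:** The proofs use optimality only to ensure that the risk cannot be lowered by relocating one center, or by adding a center when fewer than $k_n$ are in use. Theorems 1–3 therefore hold for any clustering with these two properties.

## 6 Choosing the Number of Centers from the Data

No deterministic sequence is consistent for all distributions, because the number of centers taken up by outlying observations depends on $P$. The difficulty disappears if one prescribes the empirical risk instead.

**Theorem 4** *Let $h_n>0$ satisfy $h_n\to0$ and $nh_n^d\to\infty$. Let $k_n$ be the least number of centers for which the optimal empirical risk is at most $h_n^2$. Then the estimates (1) are strongly consistent for every distribution $P$ on $\mathbb R^d$.*

**Proof:** Fix $t>0$. The ball $B(0,t)$ can be covered by at most $(1+2t/h_n)^d=o(n)$ balls of radius $h_n$. Their centers, together with the sample points outside $B(0,t)$, form a set whose empirical risk is at most $h_n^2$. Hence, with probability one,
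$$\limsup_{n\to\infty}k_n/n\le\mathbb P\{\|X\|\ge t\}.$$
Letting $t\to\infty$ shows that $k_n/n\to0$ with probability one. Since $\Gamma_n\le R_n(\mathcal C_n)\le h_n^2\to0$, the result follows from Proposition 2(a). $\square$
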